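\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\def\pr{\textnormal{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}
\title{\bf Apportioning Causal Responsibility among Many Risk Factors:\\ Minimax Rates under Sufficient Causes of Bounded Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With two monotone risk factors, the average causal responsibility of each for an adverse outcome can be computed from four risks. With $K$ factors the corresponding Shapley formula needs $2^K$ risks, almost all of which are missing from any cohort of realistic size. This paper determines when responsibility can nevertheless be estimated. We assume no confounding, monotonicity, and that each individual's minimal sufficient causes contain at most $r$ factors. These assumptions allow interactions of every order. For observational cohorts we require that each exposure, given the others, has probability bounded away from zero and one; the dependence among exposures is otherwise arbitrary and unknown. For fixed $r$, small $\varepsilon$ and large $K$, we show that $K^{\Theta(\varepsilon^{-r})}$ subjects are necessary and sufficient to estimate a factor's responsibility with risk-weighted error $\varepsilon$. Polynomially many subjects suffice for every fixed accuracy if and only if $r$ stays bounded. For experiments on $n$ subjects, none of whom receives more than a fraction $\alpha$ of the exposures, the minimax error is $n^{-\gamma}$ up to a logarithmic factor, uniformly in $K\ge(\log n)^3$, where $\gamma=\pi^{-1}\arcsin\{\alpha^r/(2-\alpha^r)\}$. Both results rest on an exact mixture representation of causal types.
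\end{abstract}

\noindent\textbf{Keywords:} Causal responsibility; Causes of effects; Minimax rate; Positivity; Sufficient causes.

\section{Introduction}

A patient with an occupational disease has usually been exposed to many hazards, and a customer who buys a product has usually seen many advertisements. In both cases one would like to divide responsibility for the outcome among the exposures. \citet{luo2026} address this question for two exposures by averaging type-specific shares over the latent causal types. For lung cancer after smoking and asbestos exposure, their symmetric rule turns four incidence rates into shares of $51.77\%$ and $45.57\%$. They leave three or more causes as an open problem.

A formula for $K$ causes is easy to write down. Their symmetric rule is the two-player index of \citet{shapley1954}, and averaging that index gives the Shapley decomposition of risk used by \citet{cox1985} and \citet{eide1995}. The difficulty is that its inputs are unavailable. Suppose that $50$ exposures occur independently, each in half of a cohort, and that a claimant had all of them. The denominator of the formula is the risk in a stratum of probability $2^{-50}$. One fifth of the weight in the numerator falls on subjects with at most nine other exposures, who make up about five per million of the cohort. Responsibility is formally identified, but it is unclear whether a feasible study says anything about it.

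Work on attribution to multiple causes has concentrated on identification and bounds when the population distribution is given \citep{vanderweele2012,lu2023,zhou2026}. Extrapolation to unobserved inputs has been studied under sparse or low-degree models for the regression function \citep{agarwal2023,kalavasis2024}. Simple disease mechanisms need not satisfy such models: a disease that any one of $K$ exposures can trigger has nonzero interactions of every order. For mixtures of these single-trigger mechanisms, \citet{linial1990} determined how many orders of exactly known risks are needed to approximate the joint risk, and \citet{sherstov2018} constructed polynomial approximations to an individual mechanism with sufficient causes of bounded size. Neither result concerns noisy observations from an unknown exposure distribution.

This paper restricts the mechanisms of individuals and leaves their distribution arbitrary. In the spirit of \citet{rothman1976}, each individual may have any number of sufficient causes, but each involves at most $r$ of the measured factors. Under this restriction, no confounding and monotonicity, we obtain the rates in Table~\ref{tab:summary}. The cohort result needs positivity for only one exposure at a time, and its estimator uses no model for the exposures. The link between the two rates is a structural theorem: when exposures are removed at random, every such mechanism behaves exactly like a mixture of disjoint synergistic $r$-tuples acting in parallel.

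\begin{table}[h]
\centering
\caption{Minimax risk-weighted error for one factor's responsibility, with $n$ subjects and fixed $r$.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Study & Minimax error & Range\\
\midrule
Cohort, single-exposure positivity & $\asymp\{\log(eK/\log n)/\log n\}^{1/r}$ & $K^{2r}\le n\le e^{c_rK}$\\
Experiment, at most $\alpha K$ exposures & $n^{-\gamma}$, up to a factor $\log n$ & $K\ge(\log n)^3$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Definitions}

\subsection{Setup and Causal Types}

Let $N=\{1,\dots,K\}$, with $K\ge2$, index binary risk factors, none of which affects another. A subject has an exposure set $X\subseteq N$ and a causal type $T:2^N\to\{0,1\}$, where $T(S)$ is the potential outcome under exposure to exactly the factors in $S$. The observed outcome is $Y=T(X)$. We write $\Pi$ for the distribution of $T$ and $\xi(S)=\E\,T(S)$ for the risk. All statements refer to one stratum of the measured covariates.

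\begin{assumption}[No Confounding]\label{a:conf}
$X$ is independent of $T$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
Almost surely, $T(S)\le T(S')$ whenever $S\subseteq S'$.
\end{assumption}

A \emph{minimal sufficient cause} of a monotone type $t$ is a minimal set $S$ with $t(S)=1$. The immune type $t\equiv0$ has none, and the doomed type $t\equiv1$ has only the empty set. Let $\cT_r$ be the set of monotone types whose minimal sufficient causes all have at most $r$ elements, where $r\ge1$.

\begin{assumption}[Bounded Sufficient Causes]\label{a:order}
Almost surely, $T\in\cT_r$.
\end{assumption}

Unmeasured components of a sufficient cause are absorbed in $T$ and do not count towards $r$.

\begin{example}[Pairwise Synergy]
For $K=r=2$, the set $\cT_r$ consists of the six types of \citet{luo2026}. For $r=2$ and larger $K$, a worker may be susceptible to smoking with asbestos, to smoking with radon, to arsenic alone, and to any further list of single factors and pairs. These susceptibilities may be arbitrarily dependent in the population.
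\end{example}

\begin{example}[A Saturated Model]
The types $t(S)=1\{S\cap B\neq\emptyset\}$ with $B\subseteq N$, together with the doomed type, lie in $\cT_1$ and span all functions on $2^N$. Assumption~\ref{a:order} therefore places no equality constraint on the $2^K$ risks.
\end{example}

\subsection{Average Causal Responsibility}

Consider the evidence $\cE_x=(X=x,Y=1)$. Add the factors of $x$ one at a time in a uniformly random order. The type-specific responsibility of factor $j$ is the probability that the outcome changes from $0$ to $1$ when $j$ is added. For a doomed individual all responsibility goes to the background. When $K=2$ this is the active-only rule of \citet{luo2026}.

Identification singles out this rule. Equal mixtures of $\{t,t'\}$ and of $\{\max(t,t'),\min(t,t')\}$ have the same risks, so an identified rule must satisfy the transfer axiom. \citet{dubey1975} proved that the Shapley--Shubik index is the only rule on nonconstant monotone types that satisfies this axiom, is symmetric, gives inactive factors nothing, and has shares summing to one.

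For a set function $g$, put $\partial_jg(S)=g(S\cup\{j\})-g(S\setminus\{j\})$, and let $\partial_S$ be the composition of the $\partial_j$ over $j\in S$. Let $x_u$ be the random subset of $x$ that retains each element independently with probability $u$. Generating the order by independent uniform arrival times \citep{owen1972} shows that, under Assumptions~\ref{a:conf} and~\ref{a:mono}, the \emph{average causal responsibility} of $j\in x$ is
\begin{equation}\label{eq:R}
R_j(\cE_x)=\frac{\phi_j(x)}{\xi(x)},\qquad \phi_j(x)=\int_0^1\E\,\partial_j\xi(x_u)\,du .
\end{equation}
We set $\phi_j(x)=0$ for $j\notin x$, and $0/0=0$.

\section{Estimation of Average Causal Responsibility from a Cohort}

\subsection{A Mixture Representation of Causal Types}

If a type has $k$ disjoint minimal sufficient causes of size $r$, its risk under $N_u$ is $1-(1-u^r)^k$. A general type has overlapping sufficient causes of unequal sizes. Our first result shows that it produces only mixtures of the same curves.

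\begin{theorem}[Mixture Representation]\label{t:mix}
For every $t\in\cT_r$ and $x\subseteq N$ there are numbers $c_{jk}\ge0$ $(j\in x,\ k\ge1)$, with sum $t(x)-t(\emptyset)$, such that for $0\le u\le1$,
\begin{align*}
\int_0^u\E\,\partial_jt(x_v)\,dv&=\sum_{k\ge1}c_{jk}\{1-(1-u^r)^k\},\\
\E\,t(x_u)&=t(\emptyset)+\sum_{j\in x}\sum_{k\ge1}c_{jk}\{1-(1-u^r)^k\}.
\end{align*}
\end{theorem}

For example, the smoking-only type has risk $u$, and with $r=2$ its weights are $1/2,1/8,1/16,\dots$, the Taylor coefficients of $1-\sqrt{1-y}$. Because the weights are nonnegative, both curves in Theorem~\ref{t:mix} are analytic functions of $y=1-u^r$ that are bounded by $2$ on the complex unit disc. This bound does not involve $K$.

\subsection{Stability under Single-Exposure Positivity}

Let $\mu$ be the distribution of $X$. Some exposure sets must have probability at most $2^{-K}$, so joint positivity cannot hold with a useful constant. We assume only the condition that would be needed to study each exposure separately, adjusting for the rest.

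\begin{assumption}[Single-Exposure Positivity]\label{a:pos}
For a constant $\rho\in(0,1/2]$ and every $j$, almost surely $\rho\le\pr(j\in X\mid X\setminus\{j\})\le1-\rho$.
\end{assumption}

This covers Markov random fields with bounded conditional log odds. It also covers exposures that are independent given a latent variable and have conditional prevalences in $[\rho,1-\rho]$.

We consider claimants with exposure set $X\cup A$, where $A\subseteq N$ is fixed. The choice $A=\emptyset$ describes a member of the population. The choice $A=N$ describes a claimant exposed to everything, the analogue of the dually exposed worker.

\begin{theorem}[Stability]\label{t:stab}
Let $X$ satisfy Assumption~\ref{a:pos}. Let two distributions on $\cT_r$ have risks $\xi,\xi'$ and numerators $\phi_j,\phi_j'$ in \eqref{eq:R}. Suppose that $\E|\xi(X)-\xi'(X)|\le e^{-L}$, where $0<L\le K$, and put $d=L/\log(eK/L)$. Then, for every $A$ and $j$,
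\[
\E|\xi(X\cup A)-\xi'(X\cup A)|\le Ce^{-cd},\qquad
\E|\phi_j(X\cup A)-\phi_j'(X\cup A)|\le Cd^{-1/r},
\]
where $c,C>0$ depend only on $r$ and $\rho$.
\end{theorem}

A change of measure would give a useful conclusion for $A=N$ only if the risks agreed to an accuracy exponentially small in $K$. Theorem~\ref{t:stab} needs only polynomial accuracy, since agreement to within $K^{-a}$ gives $d\to a$ as $K\to\infty$.

\subsection{The Minimax Rate}

Suppose that we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Let $\widehat\Pi$ minimize $\sum_i\{Y_i-\xi(X_i)\}^2$ over all distributions on $\cT_r$. The \emph{least squares estimator} $\widehat R_j$ is \eqref{eq:R} evaluated at $\widehat\Pi$. It uses neither $\mu$ nor $\rho$. Define the minimax error
\[
\cM_A(n,K,r)=\inf_{\widehat R}\ \sup_{\Pi,\mu,j}\ \E\Big\{\xi(X\cup A)\,\big|\widehat R_j(\cE_{X\cup A})-R_j(\cE_{X\cup A})\big|\Big\}.
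\]
Here the infimum is over all estimators, the supremum is subject to Assumptions~\ref{a:conf}--\ref{a:pos} with $\rho$ fixed, and $X$ is a new draw from $\mu$. For $A=N$ the loss is $\xi(N)$ times the mean absolute error for the fully exposed claimant. For $A=\emptyset$ it is $\pr(Y=1)$ times the mean absolute error for a random case.

\begin{theorem}[Minimax Rate in a Cohort]\label{t:cohort}
Put $d_n=\log n/\log(eK/\log n)$, and let $A\subseteq N$ be arbitrary.

(i) If $K^{2r}\le n\le e^K$, then $\cM_A(n,K,r)\le Cd_n^{-1/r}$, where $C$ depends only on $r$ and $\rho$. The least squares estimator attains this bound.

(ii) If $K\le n\le e^{c_rK}$, where $c_r=1/(100\,r^416^r)$, then $\cM_A(n,K,r)\ge c_0d_n^{-1/r}$ for an absolute constant $c_0>0$. This holds even if $\xi(N)$ is known and the exposures are known to be independent fair coins.
\end{theorem}

\begin{corollary}[Number of Subjects]\label{c:size}
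Fix $\rho$, and choose any set $A$ for each $K$.

(i) For fixed $r$ there are $c,C>0$ such that, for every sufficiently small $\varepsilon$ and all sufficiently large $K$, the least $n$ with $\cM_A(n,K,r)\le\varepsilon$ lies between $K^{c\varepsilon^{-r}}$ and $K^{C\varepsilon^{-r}}$.

(ii) A sequence $r_K$ is bounded if and only if, for every $\varepsilon>0$, there is a positive integer $a$ with $\limsup_{K\to\infty}\cM_A(K^a,K,r_K)\le\varepsilon$.
\end{corollary}

Thus, for large $K$, responsibility can be learned from a cohort that contains an exponentially small fraction of the exposure sets. Within the models $\cT_r$, bounded $r$ is exactly what makes this possible.

Theorem~\ref{t:stab} also shows where the error comes from. The joint risk $\xi(N)$ is determined to within $Ce^{-cd}$, which is much smaller than the rate in Theorem~\ref{t:cohort}. The slow term arises from small $u$ in \eqref{eq:R}, that is, from the absence of lightly exposed subjects.

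\section{Extension to Experiments with Capped Exposure}

An experimenter, such as an advertising platform, can supply lightly exposed subjects but may be unable to give anyone all the exposures. Suppose that $n$ subjects with independent types from $\Pi$ are assigned exposure sets with $|X_i|\le\alpha K$. Each assignment may depend on earlier observations and on external randomization. Define
\[
\cM^{\alpha}(n,K,r)=\inf_{\text{design},\,\widehat R}\ \sup_{\Pi,j}\ \xi(N)\,\E|\widehat R_j-R_j(\cE_N)|,
\]
where $\Pi$ ranges over the distributions on $\cT_r$.

\begin{theorem}[Exact Exponent under Capped Exposure]\label{t:design}
Fix $r$ and $0<\alpha<1$, and put
\[
\gamma=\frac1\pi\arcsin\frac{\alpha^r}{2-\alpha^r}.
\]
There are positive constants $c,C,n_0$, depending only on $r$ and $\alpha$, such that for all $n\ge n_0$ and $K\ge(\log n)^3$,
\[
c\,n^{-\gamma}/\log n\le\cM^{\alpha}(n,K,r)\le C\,n^{-\gamma}.
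\]
The upper bound is attained by a nonadaptive design and a truncated ratio of two explicit weighted sample means.
\end{theorem}

The rate is now polynomial in $n$ and does not deteriorate as $K$ grows. The arcsine is a harmonic measure. \citet{brown2024} found the corresponding power law for extrapolating a completely monotone function of one variable, and \citet{polyanskiy2017} used complex analysis of generating functions to obtain minimax rates in population recovery. Theorem~\ref{t:mix} is what reduces a problem with $2^K$ unknown risks to one of this kind without loss in the exponent.

\section{Numerical Illustration}

Table~\ref{tab:gamma} evaluates the exponent of Theorem~\ref{t:design}. With pairwise synergy, raising the cap from $50\%$ to $90\%$ of the exposures multiplies the exponent by about five. As $\alpha\to1$ the exponent approaches the parametric value $1/2$, and for small $\alpha$ it is approximately $\alpha^r/(2\pi)$.

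\begin{table}[h]
\centering
\caption{The minimax exponent $\gamma$.}
\label{tab:gamma}
\begin{tabular}{lccc}
\toprule
& $\alpha=0.50$ & $\alpha=0.75$ & $\alpha=0.90$\\
\midrule
$r=1$ & 0.108 & 0.205 & 0.305\\
$r=2$ & 0.046 & 0.128 & 0.238\\
$r=3$ & 0.021 & 0.086 & 0.194\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

For two causes, the main obstacle to apportionment is that causal types are latent. For many causes, most of the risks are effectively unobserved as well. Under no confounding and monotonicity, the size of the sufficient causes governs this second obstacle, both in cohorts and in capped experiments.

The results have several limits. First, they concern the share of each factor separately. A cohort of polynomial size cannot in general determine the background share, because the doomed type and the type triggered by any one factor differ only at $X=\emptyset$. Second, the least squares estimator optimizes over exponentially many types, and we make no claim that it can be computed efficiently. Third, $r$ is taken as known, and the constants are too crude for sample size planning. Finally, Theorem~\ref{t:design} leaves a logarithmic gap.

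\section*{Supplementary Material}

Sections S1--S4 prove the four theorems in order.

\subsection*{S1\quad Proof of Theorem~\ref{t:mix}}

Let $\cC$ be the set of functions of $u\in(0,1]$ that are convergent power series in $y=1-u^r$ with nonnegative coefficients. It is closed under sums and products, and it contains $u^{-m}=(1-y)^{-m/r}$ for every $m\ge0$. If $g\in\cC$, then substituting $y$ as the variable of integration shows that $\int_u^1v^{r-1}g(v)\,dv$ lies in $\cC$ and has zero constant term.

Restrict $t$ to subsets of $x$, and put $Q_t(u)=\pr\{t(x_u)=0\}$ and $D_j(u)=\E\,\partial_jt(x_u)$. We prove by induction on $|x|$ that $Q_t\in\cC$ and $D_j\in u^{r-1}\cC$ for all $j\in x$. For $x=\emptyset$, $Q_t$ is a nonnegative constant.

Fix $j\in x$. List the minimal sufficient causes within $x$ that contain $j$ as $B_1\cup\{j\},\dots,B_m\cup\{j\}$, where $j\notin B_l$ and $|B_l|\le r-1$. For $S\subseteq x\setminus\{j\}$, we have $\partial_jt(S)=1$ exactly when $t(S)=0$ and $S$ contains some $B_l$. Partition this event by the least such $l$. Given $B_l\subseteq S$, the remaining condition is that $S\setminus B_l$ contains none of the sets
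\[
B_i\setminus B_l\quad(i<l),\qquad B\setminus B_l\quad(B\subseteq x\setminus\{j\}\text{ a minimal sufficient cause of }t).
\]
These sets have at most $r$ elements. The indicator of containing one of them is therefore a type $t_l$ of the same kind on the smaller ground set $x\setminus(B_l\cup\{j\})$. By independence and the induction hypothesis,
\[
D_j(u)=\sum_{l=1}^m u^{|B_l|}Q_{t_l}(u)=u^{r-1}\sum_{l=1}^m u^{-(r-1-|B_l|)}Q_{t_l}(u)\in u^{r-1}\cC .
\]
Differentiating the multilinear extension of $t$ gives $-Q_t'=\sum_jD_j$. Hence $Q_t(u)=Q_t(1)+\sum_j\int_u^1D_j\in\cC$, which completes the induction.

It follows that $\int_u^1D_j=\sum_{k\ge1}c_{jk}(1-u^r)^k$ with $c_{jk}\ge0$. Monotone convergence as $u\downarrow0$ gives $\sum_kc_{jk}=\int_0^1D_j$. Subtraction yields the first identity, and summation over $j$ yields the second. Taking $u=1$ gives the total weight. \qed

\subsection*{S2\quad Proof of Theorem~\ref{t:stab}}

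The first lemma is a version, for monotone types and dependent exposures, of the Fourier growth bound of \citet{mansour1995}.

\begin{lemma}\label{l:growth}
Let $t\in\cT_r$ and $\theta=2^{1/r}-1$. If a random set $W$ satisfies $\pr(i\in W\mid W\setminus\{i\})\ge q$ for all $i$, then
\[
\sum_{S\subseteq N}(q\theta)^{|S|}\,\E|\partial_St(W)|\le2 .
\]
\end{lemma}

\begin{proof}
Fix $w\subseteq N$, and let $v_i\in\{0,1\}$ indicate the removal of $i$ from $w$. As a function of $v$, the type $t$ is the multilinear polynomial $\sum_{S\subseteq w}(-1)^{|S|}\partial_St(w)\prod_{i\in S}v_i$. Let $\|\cdot\|$ be the sum of the absolute coefficients of a polynomial, with weight $\theta^k$ on terms of degree $k$. This norm is submultiplicative.

We claim that $\|1-t\|\le1$, by induction on $|w|$. The claim is clear if $t$ is constant on the subsets of $w$. Otherwise choose a minimal sufficient cause $\{i_1,\dots,i_s\}\subseteq w$, where $1\le s\le r$. The outcome can be $0$ only if one of these factors is removed. Splitting according to the first one removed gives
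\[
1-t=\sum_{l=1}^s(1-v_{i_1})\cdots(1-v_{i_{l-1}})\,v_{i_l}\,(1-t_l),
\]
where $t_l$ is $t$ with $i_1,\dots,i_{l-1}$ present and $i_l$ absent. The induction hypothesis applies to $t_l$, so $\|1-t\|\le\sum_l(1+\theta)^{l-1}\theta=(1+\theta)^s-1\le1$. Consequently $\sum_{S\subseteq w}\theta^{|S|}|\partial_St(w)|=\|t\|\le2$.

Now $\partial_St(W)$ depends only on $W\setminus S$, and successive conditioning gives $\pr(S\subseteq W\mid W\setminus S)\ge q^{|S|}$. Thus $q^{|S|}\E|\partial_St(W)|\le\E[1\{S\subseteq W\}|\partial_St(W)|]$. Multiply by $\theta^{|S|}$ and sum over $S$.
\end{proof}

The second lemma is an explicit form of the classical two-constants theorem.

\begin{lemma}\label{l:prop}
Let $f$ be analytic with $|f|\le1$ on the unit disc. Suppose that $|f|\le e^{-M}$ on $[0,\ell]$, where $M>0$ and $0<\ell\le1/2$. Then
\[
|f(y)|\le\exp\Big\{-\frac{3M(1-y)}{8\log(4e/\ell)}\Big\}\qquad(0\le y<1).
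\]
\end{lemma}

\begin{proof}
Let $V(y)=\ell^{-1}\int_0^\ell\log|(1-sy)/(y-s)|\,ds$. This function is continuous on the closed disc, harmonic off $[0,\ell]$, and zero on the circle. Since $|1-sy|\le2$ and $\int_0^\ell\log(1/|y-s|)\,ds$ is largest at $y=\ell/2$, we have $V\le\log(4e/\ell)$. The maximum principle for subharmonic functions gives $\log|f|\le-MV/\log(4e/\ell)$. For real $y\in[0,1)$, the inequality $\log(1/z)\ge(1-z^2)/2$ shows that the integrand is at least $(1-y^2)(1-s^2)/\{2(1-sy)^2\}\ge3(1-y)/8$.
\end{proof}

To prove the theorem, let $g$ be either $\xi-\xi'$ or $\partial_j(\xi-\xi')$. Fixing one factor as present or absent preserves $\cT_r$. So $g$ is a linear combination of members of $\cT_r$ whose absolute coefficients sum to at most $4$. Assumption~\ref{a:pos} gives $\mu(S)\ge\rho\{\mu(S\cup\{j\})+\mu(S\setminus\{j\})\}$ for all $S$, and hence $\E|g(X)|\le e^{-L}/\rho$ in both cases.

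For an arbitrary function $h:2^N\to[-1,1]$, put $P(u)=\E[h(X)\,g\{(X\cup A)_u\}]$. We will show that
\begin{equation}\label{eq:P}
|P(u)|\le(8/\rho)\exp(-c\,d\,u^r)\qquad(0<u\le1),
\end{equation}
where $c>0$ depends only on $r$ and $\rho$.

\medskip\noindent\emph{Step 1: a path from the cohort to the claimant.}
Fix $u\in[1/2,1]$. Let $\tilde g$ be the multilinear extension of $g$, let $\mathbf 1_x$ be the indicator vector of $x$, and define the polynomial
\[
G(z)=\E\big[h(X)\,\tilde g\{(1-z)\mathbf 1_X+zu\mathbf 1_{X\cup A}\}\big].
\]
Then $G(1)=P(u)$. For $z\in[0,1]$, let $W_z$ be a random set whose coordinates, given $X$, are independent with mean vector $(1-z)\mathbf 1_X+zu\mathbf 1_{X\cup A}$. Then $G(z)=\E\{h(X)g(W_z)\}$.

The conditional law of $W_z\setminus\{i\}$ given $X$ depends only on $X\setminus\{i\}$. Therefore $\pr(i\in X\mid X\setminus\{i\},W_z\setminus\{i\})\ge\rho$. When $i\in X$, it belongs to $W_z$ with conditional probability $1-z+zu\ge1/2$. So $W_z$ satisfies the hypothesis of Lemma~\ref{l:growth} with $q=\rho/2$.

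The entries of $u\mathbf 1_{X\cup A}-\mathbf 1_X$ lie in $[-1,1]$. Taylor expansion of $\tilde g$ therefore gives, for complex $\zeta$ with $|\zeta|\le q\theta$,
\[
|G(z+\zeta)|\le\sum_S|\zeta|^{|S|}\,\E|\partial_Sg(W_z)|\le8 .
\]
Thus $|G|\le8$ on the open $q\theta$-neighbourhood $\Omega$ of $[0,1]$ in the complex plane. This domain does not depend on $K$.

\medskip\noindent\emph{Step 2: continuation along the path.}
Given $X$, the coordinates of $W_z$ differ from those of $X$ independently, each with probability at most $z$. Assumption~\ref{a:pos} gives $\mu(w\triangle S)\le\rho^{-|S|}\mu(w)$. Hence
\[
\pr(W_z=w)\le\sum_Sz^{|S|}\mu(w\triangle S)\le(1+z/\rho)^K\mu(w),
\]
and so $|G(z)|\le e^{-L/2}/\rho$ for $0\le z\le\rho L/(2K)$.

Let $\psi$ be the conformal map from the unit disc onto $\Omega$ with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry it maps $(-1,1)$ increasingly onto $\Omega\cap\mathbb R$. Thus $\psi(y_*)=1$ for some $y_*\in(0,1)$ depending only on $r$ and $\rho$. Schwarz's lemma gives $|\psi(y)|\le2|y|$. Apply Lemma~\ref{l:prop} to $(\rho/8)\,G\circ\psi$ at $y_*$, with $M=L/2$ and $\ell=\rho L/(4K)$. Since $\log(4e/\ell)=\log(eK/L)+\log(16/\rho)$ and $\log(eK/L)\ge1$, we obtain
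\begin{equation}\label{eq:half}
|P(u)|\le(8/\rho)e^{-c_1d}\qquad(1/2\le u\le1),
\end{equation}
where $c_1>0$ depends only on $r$ and $\rho$.

\medskip\noindent\emph{Step 3: continuation to light exposure.}
By Theorem~\ref{t:mix}, $P(u)=f(1-u^r)$ for a function $f$ that is analytic and bounded by $8$ on the unit disc. If $y\in[0,1/2]$, then $(1-y)^{1/r}\in[1/2,1]$, so \eqref{eq:half} bounds $f(y)$. Lemma~\ref{l:prop}, applied to $(\rho/8)f$ with $M=c_1d$ and $\ell=1/2$, proves \eqref{eq:P}.

The bound \eqref{eq:P} is uniform in $h$. For each $u$ we may thus take $h(x)$ to be the sign of $\E\,g\{(x\cup A)_u\}$, which gives
\[
\E\Big|\E\big[g\{(X\cup A)_u\}\mid X\big]\Big|\le(8/\rho)\exp(-c\,d\,u^r).
\]
Taking $g=\xi-\xi'$ and $u=1$ proves the first assertion. For the second, take $g=\partial_j(\xi-\xi')$ and integrate over $u$, using $\int_0^\infty\exp(-c\,d\,u^r)\,du=\Gamma(1+1/r)(cd)^{-1/r}$. \qed

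\subsection*{S3\quad Proofs of Theorem~\ref{t:cohort} and Corollary~\ref{c:size}}

\emph{Upper bound.}
A type is determined by its minimal sufficient causes, so $|\cT_r|\le2^{K^r+1}$. For any candidate distribution, $\{Y-\xi(X)\}^2$ is a convex combination of the $\{0,1\}$-valued functions $\{Y-t(X)\}\{Y-t'(X)\}$ with $t,t'\in\cT_r$. By Hoeffding's maximal inequality, the expected largest deviation between empirical and population squared loss is at most $\{\log(2|\cT_r|^2)/(2n)\}^{1/2}$. Assumption~\ref{a:conf} gives $\E(Y\mid X)=\xi(X)$, so the fitted risk satisfies
\[
\E\|\widehat\xi-\xi\|_{L^2(\mu)}^2\le2\{\log(2|\cT_r|^2)/(2n)\}^{1/2}\le3(K^r/n)^{1/2}\le3n^{-1/4}.
\]
By Markov's inequality, $\|\widehat\xi-\xi\|_{L^1(\mu)}\le n^{-1/16}$ except with probability $3n^{-1/8}$. When this bound holds, Theorem~\ref{t:stab} applies with $L=(\log n)/16$, for which $d\ge d_n/64$. Since $0\le\widehat R_j\le1$ and $\widehat\phi_j=\widehat R_j\widehat\xi$, at every exposure set we have
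\[
\xi\,|\widehat R_j-R_j|\le|\widehat\phi_j-\phi_j|+|\widehat\xi-\xi| .
\]
The loss is therefore at most $C(d^{-1/r}+e^{-cd})+3n^{-1/8}$. As $d_n\le\log n$, this is at most a constant times $d_n^{-1/r}$.

\medskip\noindent\emph{Two tools for the lower bounds.}
We use Le Cam's two-point method. If two laws for the data have Kullback--Leibler divergence at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. Any estimator of a quantity with respective values $R^+$ and $R^-$ then satisfies
\begin{equation}\label{eq:lecam}
\E_+|\widehat R-R^+|+\E_-|\widehat R-R^-|\ge|R^+-R^-|/2 .
\end{equation}
Bernoulli laws with means $p,p'\in[1/4,3/4]$ have divergence at most $(16/3)(p-p')^2$.

We also use the following random types. Put $K'=K-1$, and draw $k\ge0$ independent uniform $r$-tuples from $N\setminus\{1\}$, allowing repeated entries. Let $\sigma_k(S)$ indicate that $S$ contains all entries of some tuple. Then $\sigma_k\in\cT_r$ and, with $0^0=1$,
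\begin{equation}\label{eq:sigma}
\E\,\sigma_k(S)=1-y_S^k,\qquad y_S=1-(|S\setminus\{1\}|/K')^r .
\end{equation}

\medskip\noindent\emph{Lower bound.}
Put $b=2^{-r}$. For a positive even integer $d$, put $\Lambda=2d/b^2$ and
\[
H(z)=\{(1+z/b)e^{-z/b}\}^d=\sum_lh_lz^l,\qquad f(y)=H(y-1)e^{\Lambda(y-1)}=\sum_k\nu_ky^k .
\]
We first bound $\sum_k|\nu_k|$, using the orthogonality of Charlier polynomials. Let $p_k(\Lambda)$ be the Poisson probabilities and $p_k^{(l)}$ their derivatives in $\Lambda$, so that $\nu_k=\sum_lh_lp_k^{(l)}$. The identity
\[
\sum_kp_k(\Lambda+s)p_k(\Lambda+s')/p_k(\Lambda)=e^{ss'/\Lambda}
\]
shows that $\sum_kp_k^{(l)}p_k^{(l')}/p_k=1\{l=l'\}\,l!/\Lambda^l$. Let $Z$ be a circular complex Gaussian variable with $\E|Z|^2=1/\Lambda$. By the Cauchy--Schwarz inequality and the bound $|(1+s)e^{-s}|^2\le e^{|s|^2}$,
\[
\Big(\sum_k|\nu_k|\Big)^2\le\sum_k\frac{\nu_k^2}{p_k}\le\sum_l\frac{h_l^2\,l!}{\Lambda^l}=\E|H(Z)|^2\le\E\,e^{d|Z|^2/b^2}=2 .
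\]

Write $\nu_k^\pm$ for the positive and negative parts of $\nu_k$. Let $\Pi_\pm$ give weight $1/4$ to the immune type and weight $\nu_k^\pm/4$ to the random type $\max[1\{1\in S\},\sigma_k(S)]$ for each $k$. The remaining weight, which is at least $1/4$, goes to the doomed type. By \eqref{eq:sigma},
\[
\xi_\pm(S)=\tfrac34-\tfrac14\,1\{1\notin S\}\sum_k\nu_k^\pm y_S^k\in[\tfrac14,\tfrac34],\qquad
\xi_-(S)-\xi_+(S)=\tfrac14\,1\{1\notin S\}f(y_S).
\]
For $v\in[0,1]$ we have $f(1-v)=(1-v/b)^d\exp(dv/b-2dv/b^2)$. Hence $0\le f(1-v)\le(1-v/b)^d$. If $v\le b^2/(4d)$, then also $f(1-v)\ge(7/8)e^{-1/2}>1/2$.

The two populations have different responsibilities. Let $1\in x$, so that $\xi_\pm(x)=3/4$. In a random order of $x$, the number of predecessors of factor $1$ is uniform on $\{0,\dots,|x|-1\}$. Put $\eta=\{b^2/(4d)\}^{1/r}\ge d^{-1/r}/16$. The number of predecessors is at most $\eta K'$ with probability at least $\eta K'/K\ge\eta/2$. Therefore
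\begin{equation}\label{eq:gap}
\phi_1^+(x)-\phi_1^-(x)\ge\tfrac14\cdot\tfrac12\cdot\tfrac\eta2\ge d^{-1/r}/256 .
\end{equation}

The two populations are nevertheless hard to distinguish. Let $\mu$ be uniform, which satisfies Assumption~\ref{a:pos}, and let $J$ be binomial with parameters $(K',1/2)$. We have $|1-(J/K')^r/b|\le r2^r|J/K'-1/2|$. Even moments of a sum of random signs are bounded by the Gaussian moments, so $\E(J/K'-1/2)^{2d}\le(2d-1)!!/(4K')^d\le(d/K)^d$. With $B=r^24^r$, the divergence between the two samples is at most
\[
(n/6)\,\E f\{1-(J/K')^r\}^2\le(n/6)(Bd/K)^d .
\]

Take $d$ to be the least even integer with $d\ge2d_n$. The range of $n$ implies $1/2\le d_n\le\log n$, so $d\le6d_n\le6\log n$. It also implies $K/\log n\ge100B^2\ge36eB^2$, whence $K/(Bd)\ge(eK/\log n)^{1/2}$. Thus $(Bd/K)^d\le1/n$, and the divergence is at most $1/6$.

Finally, apply \eqref{eq:lecam} and \eqref{eq:gap} at each $x$ containing $1$. Since $\pr(1\in X\cup A)\ge1/2$, the loss under one of the two populations is at least $d^{-1/r}/2048\ge d_n^{-1/r}/12288$. Both populations have $\xi(N)=3/4$. \qed

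\medskip\noindent\emph{Proof of Corollary~\ref{c:size}.}
The minimax error is nonincreasing in $n$ and nondecreasing in $r$. For fixed $a\ge1$ and $n=\lceil K^a\rceil$, we have $d_n\to a$ as $K\to\infty$. Part (i) follows from Theorem~\ref{t:cohort} with $a=\max\{2r,(2C/\varepsilon)^r\}$ and with $a=\{c_0/(2\varepsilon)\}^r$. This also covers bounded sequences in part (ii). If $r_K$ is unbounded, then $\limsup_K\cM_A(K^a,K,r_K)\ge c_0a^{-1/r}$ for every fixed $r$. Letting $r\to\infty$ shows that this limit superior is at least $c_0$ for every $a$. \qed

\subsection*{S4\quad Proof of Theorem~\ref{t:design}}

For $a\in(0,1)$, put
\[
I=[1-a^r,1],\qquad \beta=\frac{a^r}{2-a^r},\qquad \omega=\frac2\pi\arcsin\beta,\qquad \lambda=\tfrac12\log n .
\]
The map $w=(1-y)/(1+y)$ sends the unit disc to the right half-plane, the point $0$ to $1$, and $I$ to $[0,\beta]$. In both parts of the proof we choose $a=\alpha+O(1/\log n)$, so that $e^{-\lambda\omega}$ is within a constant factor of $n^{-\gamma}$. Constants may depend on $r$ and $\alpha$.

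The following lemma is an instance of Carleman's formula \citep{aizenberg1993}.

\begin{lemma}\label{l:carleman}
There is a signed measure $\kappa$ on $I$, of total variation $\|\kappa\|\le e^{\lambda(1-\omega)}$, such that $|f(0)-\int f\,d\kappa|\le e^{-\lambda\omega}\sum_k|f_k|$ for every $f(y)=\sum_kf_ky^k$ with real, absolutely summable coefficients.
\end{lemma}

\begin{proof}
The map $w=(\zeta^2+\beta^2)^{1/2}$ sends the half-plane $\operatorname{Re}\zeta>0$ onto the right half-plane slit along $(0,\beta]$. Boundary points $\zeta=is$ with $|s|<\beta$ go to the slit, and $\zeta_0=(1-\beta^2)^{1/2}$ goes to $1$. Write $y(\zeta)$ for the corresponding point of the disc.

The function $\Psi(\zeta)=(2/\pi)\arctan(\zeta/\beta)$ has real part in $(0,1)$ on the half-plane. On the boundary its real part is $0$ for $|s|<\beta$ and $1$ for $|s|>\beta$. Moreover $\Psi(\zeta_0)=1-\omega$. Poisson's formula for the bounded analytic function $f\{y(\zeta)\}\exp[\lambda\{1-\omega-\Psi(\zeta)\}]$ gives
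\[
f(0)=\int_{-\infty}^\infty f\{y(is)\}\,e^{\lambda\{1-\omega-\Psi(is)\}}\,\frac{\zeta_0\,ds}{\pi(\zeta_0^2+s^2)} .
\]
The part with $|s|>\beta$ has modulus at most $e^{-\lambda\omega}\sum_k|f_k|$. The real part of the rest defines $\kappa$.
\end{proof}

\noindent\emph{Upper bound.}
Take $a=\alpha-\{\log n/(2K)\}^{1/2}$, and transfer $\kappa$ to $[0,a]$ by $u=(1-y)^{1/r}$. Put $F(u)=\E\,\xi(N_u)$ and $\Phi_j(u)=\int_0^u\E\,\partial_j\xi(N_v)\,dv$. By Theorem~\ref{t:mix}, each is a power series in $y=1-u^r$ whose absolute coefficients sum to at most $2$. Lemma~\ref{l:carleman} gives
\[
\Big|\xi(N)-\int F\,d\kappa\Big|\le2e^{-\lambda\omega},\qquad
\Big|\phi_j(N)-\int\Phi_j\,d\kappa\Big|\le2e^{-\lambda\omega}.
\]

For each subject, draw $U\in[0,a]$ and propose the exposure set $X=N_U$. For $\lfloor n/2\rfloor$ subjects, draw $U$ from $|\kappa|/\|\kappa\|$ and record $Z_0=\|\kappa\|\,(d\kappa/d|\kappa|)(U)\,Y$. Then $\E Z_0=\int F\,d\kappa$ and $\E Z_0^2\le\|\kappa\|^2$. For the other subjects, draw $U$ with density $m(u)=1/\{2(au)^{1/2}\}$ and record
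\[
Z_j=\frac{Y\,(1\{j\in X\}-U)\,\kappa([U,a])}{U(1-U)\,m(U)}\qquad(j\in N).
\]
We have $\E\{Y(1\{j\in X\}-U)\mid U=u\}=u(1-u)\,\E\,\partial_j\xi(N_u)$. Fubini's theorem then gives $\E Z_j=\int\Phi_j\,d\kappa$. Also,
\[
\E Z_j^2\le\|\kappa\|^2\int_0^a\frac{du}{u(1-u)m(u)}\le\frac{4\|\kappa\|^2}{1-\alpha}.
\]

If a proposed set has more than $\alpha K$ elements, assign the empty set instead and record zeros. By Hoeffding's inequality this has probability at most $\exp\{-2K(\alpha-a)^2\}=1/n$. By the Cauchy--Schwarz inequality it changes each mean by at most $C\|\kappa\|n^{-1/2}$.

The sample means $\widehat\xi$ of $Z_0$ and $\widehat\phi_j$ of $Z_j$ thus have mean absolute error at most $2e^{-\lambda\omega}+C\|\kappa\|n^{-1/2}\le C'n^{-\gamma}$. Let $\widehat R_j$ minimize $|R\widehat\xi-\widehat\phi_j|$ over $R\in[0,1]$; when $\widehat\xi\ne0$ this is the ratio truncated to $[0,1]$. Comparison with $R=R_j(\cE_N)$ gives
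\[
\xi(N)\,|\widehat R_j-R_j(\cE_N)|\le2|\widehat\xi-\xi(N)|+2|\widehat\phi_j-\phi_j(N)|,
\]
which proves the upper bound.

\medskip\noindent\emph{Lower bound.}
Take $a=\alpha K/K'$, which is less than $1$ for large $n$. Define
\[
\chi(v)=\cosh\Big(\frac{2\lambda}\pi\arccos v\Big),\qquad v(y)=\beta\,\frac{1+y}{1-y},\qquad f(y)=(1-y)\,\chi\{v(y)\}.
\]
The arccosine changes sign across $[1,\infty)$ and $\cosh$ is even, so $\chi$ is analytic off $(-\infty,-1]$. For $\operatorname{Re}v\ge0$, the real part of $\arccos v$ lies in $[0,\pi/2]$, so $|\chi(v)|\le e^\lambda$. For real $v\ge1$ the arccosine is purely imaginary, so $|\chi(v)|\le1$. Hence $f$ is analytic in the disc, is continuous on its closure, has real coefficients $f_k$, and satisfies
\[
|f|\le1\ \text{ on }I,\qquad f(0)=\cosh\{\lambda(1-\omega)\}.
\]

On the unit circle with $y\ne1$, the value $v=v(y)$ is purely imaginary. There $|\chi'(v)|\le\lambda e^\lambda(1+|v|^2)^{-1/2}$ and $|(1-y)v'(y)|=|v+\beta|\le(1+|v|^2)^{1/2}$, so $|f'(y)|\le(1+\lambda)e^\lambda$. In particular $f$ is Lipschitz on the circle. Parseval's identity and the Cauchy--Schwarz inequality give
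\[
\sum_k|f_k|\le e^\lambda+\frac{\pi}{\sqrt6}(1+\lambda)e^\lambda\le3(1+\lambda)e^\lambda .
\]
The sequence $\nu_k=f_k/\{3(1+\lambda)e^\lambda\}$ therefore satisfies
\[
\sum_k|\nu_k|\le1,\qquad \Big|\sum_k\nu_ky^k\Big|\le n^{-1/2}\quad(y\in I),\qquad \nu_0\ge\frac{e^{-\lambda\omega}}{6(1+\lambda)} .
\]

Let $\Pi_\pm$ give weight $1/4$ to the immune type, weight $1/4$ to the type $1\{1\in S\}$, weight $\nu_k^\pm/4$ to the random type $\sigma_k$ for each $k$, and the remaining weight to the doomed type. By \eqref{eq:sigma},
\[
\xi_\pm(S)=\tfrac12+\tfrac14\,1\{1\in S\}-\tfrac14\sum_k\nu_k^\pm y_S^k\in[\tfrac14,\tfrac34].
\]
If $|S|\le\alpha K$, then $y_S\in I$, and the two risks differ by at most $n^{-1/2}/4$. By the chain rule, the divergence between the two experiments is at most $1/3$ under every design, including adaptive ones.

Both populations have $\phi_1(N)=1/4$. Since $y_N=0$, we have $\xi_-(N)-\xi_+(N)=\nu_0/4$. The two values of $R_1(\cE_N)$ thus differ by at least $\nu_0/9$. Inequality \eqref{eq:lecam} now gives $\cM^\alpha(n,K,r)\ge\nu_0/144\ge c\,n^{-\gamma}/\log n$. \qed

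\begin{thebibliography}{99}

\bibitem[Agarwal et~al.(2023)]{agarwal2023}
Agarwal, A., Agarwal, A., and Vijaykumar, S. (2023). Synthetic combinations: A causal inference framework for combinatorial interventions. \emph{Advances in Neural Information Processing Systems}, 36.

\bibitem[Aizenberg(1993)]{aizenberg1993}
Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

\bibitem[Brown and Grabovsky(2024)]{brown2024}
Brown, H.~J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Cox(1985)]{cox1985}
Cox, L.~A. (1985). A new measure of attributable risk for public health applications. \emph{Management Science}, 31:800--813.

\bibitem[Dubey(1975)]{dubey1975}
Dubey, P. (1975). On the uniqueness of the Shapley value. \emph{International Journal of Game Theory}, 4:131--139.

\bibitem[Eide and Gefeller(1995)]{eide1995}
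Eide, G.~E. and Gefeller, O. (1995). Sequential and average attributable fractions as aids in the selection of preventive strategies. \emph{Journal of Clinical Epidemiology}, 48:645--655.

\bibitem[Kalavasis et~al.(2024)]{kalavasis2024}
Kalavasis, A., Zadik, I., and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

\bibitem[Linial and Nisan(1990)]{linial1990}
Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. \emph{Combinatorica}, 10:349--365.

\bibitem[Lu et~al.(2023)]{lu2023}
Lu, Z., Geng, Z., Li, W., Zhu, S., and Jia, J. (2023). Evaluating causes of effects by posterior effects of causes. \emph{Biometrika}, 110:449--465.

\bibitem[Luo et~al.(2026)]{luo2026}
Luo, S., Deng, Y., Zhao, Q., and Geng, Z. (2026). Apportioning causal responsibility of two risk factors for an adverse outcome via counterfactual attribution. arXiv:2606.18459.

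\bibitem[Mansour(1995)]{mansour1995}
Mansour, Y. (1995). An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. \emph{Journal of Computer and System Sciences}, 50:543--550.

\bibitem[Owen(1972)]{owen1972}
Owen, G. (1972). Multilinear extensions of games. \emph{Management Science}, 18:P64--P79.

\bibitem[Polyanskiy et~al.(2017)]{polyanskiy2017}
Polyanskiy, Y., Suresh, A.~T., and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proceedings of the Conference on Learning Theory}.

\bibitem[Rothman(1976)]{rothman1976}
Rothman, K.~J. (1976). Causes. \emph{American Journal of Epidemiology}, 104:587--592.

\bibitem[Shapley and Shubik(1954)]{shapley1954}
Shapley, L.~S. and Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \emph{American Political Science Review}, 48:787--792.

\bibitem[Sherstov(2018)]{sherstov2018}
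Sherstov, A.~A. (2018). Algorithmic polynomials. arXiv:1801.04607.

\bibitem[VanderWeele and Richardson(2012)]{vanderweele2012}
VanderWeele, T.~J. and Richardson, T.~S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. \emph{Annals of Statistics}, 40:2128--2161.

\bibitem[Zhou and Sun(2026)]{zhou2026}
Zhou, L. and Sun, X. (2026). Sharp bounds for posterior causal attribution given complete factual records. arXiv:2611.11307.

\end{thebibliography}
\end{document}
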